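\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\R}{\mathbb R}
\newcommand{\one}{\mathbf 1}
\newcommand{\bPhi}{\bar\Phi}
\DeclareMathOperator{\gain}{gain}
\DeclareMathOperator{\exc}{excess}
\DeclareMathOperator*{\argmin}{arg\,min}

\title{The Price of Monotonicity in Multi-Task Averaging\\ of Gaussian Means}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
With a fixed similarity matrix, multi-task averaging is monotone: raising one task's sample average never lowers any estimate. We determine what this property costs in summed squared error for $T$ independent scalar Gaussian tasks with known variances. No monotone estimator dominates the sample averages, for any $T$. When the averages have unit variance, we find the large-$T$ behavior of the least worst-case excess risk of a monotone estimator that saves a fraction $\eta$ of the risk whenever all means are equal. There is a threshold at $\eta_c=4/\sqrt{\pi\log T}$. At $\eta=\beta\eta_c$, the least excess is asymptotic to $\pi\eta^2/(4(1-\beta)^2)$ if $\beta<1$, and is $T^{(1-1/\beta)^2+o(1)}$ if $\beta\ge1$. Matching the James-Stein risk at equal means costs $T\exp\{-(0.8399\ldots+o(1))\sqrt{2\log T}\}$. Estimators built from order statistics attain these bounds, whereas least squares with any fixed convex regularizer pays at least $\eta^2T/4$.
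\end{abstract}

\section{Introduction}

Stein's paradox says that several Gaussian means can be estimated jointly with a large saving when they are close, and with no loss in total risk when they are not \citep{Stein56,JS61}. The multi-task averaging (MTA) method of \citet{FGF11} pursues this saving by averaging the tasks' sample averages. Their main structural theorem is that the MTA weights are non-negative and sum to one. For a fixed similarity matrix, good news about one task is therefore never bad news for another. In their application to class grades, no student's estimate falls because a classmate scores higher.

Fixed weights, however, give unbounded risk as the means move apart, unless they do no pooling at all. The practical versions of MTA estimate the similarities from the data, and in doing so they lose monotonicity. We ask how far MTA can be improved while keeping it.

The answer has two parts. First, no monotone estimator, however nonlinear, exhibits Stein's paradox. Second, with many tasks of equal variance, a monotone estimator can come close. It can asymptotically match the pooled mean when the tasks are identical, with a worst-case risk that exceeds the single-task risk by a vanishing fraction. No fixed convex regularizer can do this. We prove matching upper and lower bounds for the trade-off between the saving and the worst case, and find that it has a phase transition.

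Section~\ref{sec:setup} defines the problem and Section~\ref{sec:related} reviews related work. Section~\ref{sec:theory} gives the impossibility results, then the construction, and then the main result, Theorem~\ref{thm:main}.

\section{Monotone Multi-Task Averaging}\label{sec:setup}

\begin{table}[t]
\caption{Key Notation}\label{tab:notation}
\begin{center}
\begin{tabular}{l|l}
\hline
$T\ge2$ & number of tasks\\
$Y,\ \mu\in\R^T$ & sample averages and true means\\
$y_{-t},\ \bar y_{-t}$ & the entries of $y$ other than $y_t$, and their average\\
$Z,Z_1,Z_2,\ldots$ & independent standard normal variables\\
$\varphi,\ \Phi,\ \bPhi$ & standard normal density, distribution function, and $1-\Phi$\\
$x_+$ & $\max\{x,0\}$\\
$\ell$ & $\sqrt{2\log T}$\\
$\eta_c$ & critical gain, $4/\sqrt{\pi\log T}$\\
\hline
\end{tabular}
\end{center}
\end{table}

Let $Y\sim\mathcal N(\mu,\Sigma)$ be the vector of sample averages of $T$ independent Gaussian tasks, where $\Sigma=\mathrm{diag}(v_1,\ldots,v_T)$ is known and each $v_t>0$. Table~\ref{tab:notation} collects the notation. An estimator is a Borel map $\delta:\R^T\to\R^T$, and its risk is $R(\mu,\delta)=E\|\delta(Y)-\mu\|^2$. We call $\delta$ \emph{monotone} if
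\[
y\le y'\quad\Longrightarrow\quad\delta(y)\le\delta(y'),
\]
with both inequalities read entrywise.

The MTA estimator is $(I+\frac\gamma T\Sigma L)^{-1}Y$, where $\gamma\ge0$ and $L$ is the graph Laplacian of a non-negative similarity matrix. It is monotone because this inverse is right-stochastic \citep{FGF11}. The data-dependent versions are not. Take $\Sigma=I$, $\gamma=1$ and $y=(0,\ldots,0,x)$. Then \emph{constant MTA} and \emph{minimax MTA} estimate the first mean by
\[
\frac{x}{x^2+T}\qquad\text{and}\qquad\frac{2x}{T(x^2+2)},
\]
respectively. Both decrease in $x$ once $x$ is large.

For the quantitative results we take $\Sigma=I$; any common variance reduces to this case by scaling. The single-task estimator $Y$ then has risk $T$ and is minimax. Define
\[
\gain(\delta)=1-\frac1T\sup_{m\in\R}R(m\one,\delta),
\qquad
\exc(\delta)=\sup_{\mu\in\R^T}R(\mu,\delta)-T .
\]
The gain is the fraction of risk saved when the tasks are identical. The excess is the worst harm done to the total risk. The \emph{price of monotonicity} is
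\begin{equation}\label{eq:price}
P_T(\eta)=\inf\{\exc(\delta):\ \delta\text{ is monotone and }\gain(\delta)\ge\eta\}.
\end{equation}
No linearity, continuity or symmetry is imposed in \eqref{eq:price}.

\section{Related Work}\label{sec:related}

We review shrinkage estimators, risk trade-offs, and the classical tools that our proofs use.

\subsection{James-Stein Estimation and MTA}

For $T\ge4$, the James-Stein estimator that shrinks towards the grand mean has gain $1-3/T$ and excess zero \citep{LC98}. For $\eta\le1-3/T$, all of $P_T(\eta)$ is therefore due to monotonicity.

\citet{FGF11,FGF14} derive optimal and minimax similarities for two tasks and extend them to practical rules for general $T$. \citet{MFB21} and \citet{BFM24} prove risk bounds for data-dependent convex combinations of sample averages in high dimension. Non-negative weights do not imply monotonicity when the weights depend on the data, as the example above shows.

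Monotonicity appears in empirical Bayes estimation as a shape constraint on a fitted scalar rule \citep{KM14}. That constraint orders the estimates within one data set. Ours compares different data sets, and so also restricts how the fitted rule may change. We know of no earlier bounds on \eqref{eq:price}.

\subsection{Limiting the Worst Case}

Minimizing the maximum risk subject to doing well on a small model goes back to \citet{HL52}; see also \citet{Bickel83,Bickel84}. The limited translation rules of \citet{EM72} cap the distance that an estimate may move, and \citet{Stein81} uses order statistics to set such a cap. Our construction borrows the cap. It uses order statistics to locate the ends of the range of the means, much as minimax MTA does.

The closest recent method is that of \citet{DW23}, who soft-threshold each sample average towards a robust center. Their estimator adapts to task similarity and to outlying tasks, up to logarithmic factors. It is least squares with a convex regularizer, so Proposition~\ref{prop:convex} applies to it for any fixed tuning parameter. That proposition rests on the persistent bias of convex penalties at large signals, which was studied by \citet{Bellec18}.

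\subsection{Background for the Proofs}

We use Gaussian integration by parts \citep{Stein81}, the differential inequality method of \citet{HL51}, and Hunt-Stein averaging \citep{LC98}. We also use the observation that a monotone map commuting with translations is Lipschitz in the maximum norm \citep{CT80}. The one-task problem below concerns a normal mean restricted to a half-line, a setting studied by \citet{Katz61}.

Finally, we need the minimax theorem of \citet{Sion58} in the following form. On a product of two compact convex subsets of topological vector spaces, let $f(p,q)$ be separately continuous, convex in $p$ and concave in $q$. Then $\min_p\max_qf=\max_q\min_pf$.

\section{Monotone MTA Theory}\label{sec:theory}

This section states the results. All proofs are given in the appendices.

\subsection{No Monotone Stein Effect}

\begin{theorem}\label{thm:nostein}
Let $T$ and the variances $v_t$ be arbitrary. If $\delta$ is monotone and $R(\mu,\delta)\le\sum_tv_t$ for all $\mu$, then $\delta(y)=y$ for all $y$.
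\end{theorem}

Any saving must therefore be paid for somewhere. \emph{In the rest of this section, $\Sigma=I$.}

\subsection{Convex Regularizers}

\citet{FGF11} also formulate MTA with a general regularizer. With squared loss this is
\begin{equation}\label{eq:reg}
\delta(y)=\argmin_{x\in\R^T}\ \|y-x\|^2+J(x).
\end{equation}
It is a natural source of monotone estimators, since any sum of convex functions of the differences $x_r-x_t$ gives one \citep{Topkis78}. But a fixed gain then costs an excess proportional to $T$.

\begin{proposition}\label{prop:convex}
Let $J:\R^T\to\R$ be convex and not depend on the data. If the estimator \eqref{eq:reg} has gain at least $\eta\in(0,1)$, then its excess is at least $T(1-\sqrt{1-\eta})^2\ge\eta^2T/4$.
\end{proposition}

\subsection{Analysis of a One-Task Problem}

The best monotone estimators are governed by a scalar problem. Let $\Psi$ be the set of nondecreasing, $1$-Lipschitz functions $\psi:\R\to\R$ that vanish on $(-\infty,0]$. Each satisfies $0\le\psi(x)\le x_+$. For any Lipschitz $\psi$, put
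\[
\Delta_\psi(\theta)=E\big(Z-\psi(\theta+Z)\big)^2-1,
\qquad
\Gamma(\psi)=-2\Delta_\psi(0).
\]
Thus $\Delta_\psi(\theta)$ is the change in risk when a mean $\theta$ is estimated by $x-\psi(x)$ instead of $x$. For $\psi\in\Psi$, $\Gamma(\psi)$ is the saving at zero when this shrinkage is applied on both sides. Say that $\psi$ is \emph{safe up to $b$} if $\Delta_\psi\le0$ on $[0,b]$, and define
\[
\kappa(\eta)=\sup\{b\ge0:\ \text{some }\psi\in\Psi\text{ with }\Gamma(\psi)\ge\eta\text{ is safe up to }b\}.
\]

\begin{lemma}\label{lem:kappa}
The function $\kappa$ is finite, nonincreasing and continuous on $(0,1]$. As $\eta\to0$, $\kappa(\eta)\sim8\varphi(0)/\eta$. The value $\kappa(1)=\kappa_*=0.8399\ldots$ is the positive root of $(1-x^2)\Phi(x)=x\varphi(x)$.
\end{lemma}

The same root occurs in the optimal stopping problem of \citet{Shepp69}.

\subsection{An Estimator for Arbitrary $T$}

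Given $\psi\in\Psi$ and $1\le j\le T-1$, define
\begin{align}
U_t&=\max\{\bar y_{-t},\ (j\text{th largest entry of }y_{-t})-\ell\},\nonumber\\
V_t&=\min\{\bar y_{-t},\ (j\text{th smallest entry of }y_{-t})+\ell\},\nonumber\\
\delta^{\psi,j}_t(y)&=y_t-\psi(y_t-U_t)+\psi(V_t-y_t).\label{eq:est}
\end{align}
The interval $[V_t,U_t]$ is the range of the other tasks, narrowed at each end by the amount that noise alone could explain. The estimator moves $y_t$ towards this interval. Each estimate lies between $y_t$ and $\bar y_{-t}$, so it is a convex combination of the sample averages. One sum and four order statistics determine all the intervals. The computation thus takes $O(T)$ operations and evaluations of $\psi$.

\begin{proposition}\label{prop:upper}
The estimator \eqref{eq:est} is monotone. If $\psi\le B$ and $\psi$ is safe up to $b$, then
\[
\exc(\delta^{\psi,j})\le\frac{2jB^2}{\bPhi(\ell-b)}.
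\]
Its gain is $-2E\Delta_\psi(-U_1)$, with the expectation taken at $\mu=0$. At $\mu=0$, $U_1\to0$ in probability as $T\to\infty$.
\end{proposition}

The simplest case clips $y_t$ to $[V_t,U_t]$, with a cap on the distance moved.

\begin{corollary}\label{cor:clip}
Take $\psi(x)=\min\{x_+,\log T\}$ and $j=\lceil\log T\rceil$. As $T\to\infty$, the risk of \eqref{eq:est} at equal means is at most $1+o(1)$, and its excess is at most $T\exp\{-(\kappa_*-o(1))\sqrt{2\log T}\}$.
\end{corollary}

For comparison, the pooled mean has risk $1$ at equal means. The saving also extends to means that are merely close. The estimator \eqref{eq:est} is monotone and commutes with adding multiples of $\one$, so $\delta_t(\mu+z)-\delta_t(z)$ lies between $\min_r\mu_r$ and $\max_r\mu_r$. Hence
\[
\sqrt{R(\mu,\delta)}\le\sqrt{R(0,\delta)}+\sqrt T\,\big(\max_r\mu_r-\min_r\mu_r\big).
\]

\subsection{The Price of Monotonicity}

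\begin{theorem}\label{thm:main}
Let $\Sigma=I$. For all $T\ge2$ and $\eta\in(0,1)$, $P_T(\eta)\ge\pi\eta^2/4$. Now let $T\to\infty$, and let $\eta\in(0,1-2/T]$ depend on $T$.
\begin{enumerate}
\item[(a)] If $\eta/\eta_c\to\beta\in[0,1)$, then
\[
P_T(\eta)=(1+o(1))\,\frac{\pi\eta^2}{4(1-\beta)^2}.
\]
\item[(b)] If $\eta/\eta_c\to\beta\in[1,\infty)$, then
\[
P_T(\eta)=T^{(1-1/\beta)^2+o(1)}.
\]
\item[(c)] If $\eta/\eta_c\to\infty$, then
\[
P_T(\eta)=T\exp\big\{-(1+o(1))\,\kappa(\eta)\sqrt{2\log T}\big\}.
\]
\end{enumerate}
In each of (a)--(c), estimators of the form \eqref{eq:est} attain the upper bound.
\end{theorem}

By (a), a total saving of nearly $4T/\sqrt{\pi\log T}$ costs a total excess that tends to zero. By (b), exceeding that saving by any fixed factor costs a power of $T$. By (c) and Lemma~\ref{lem:kappa}, the constant $\kappa_*$ in Corollary~\ref{cor:clip} cannot be improved, even if the risk at equal means is only required to be $o(T)$.

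The idea of the lower bound is to put about $k$ means in $[0,b]$ and scatter the others far below. If $b+\sqrt{2\log k}$ is somewhat less than $\ell$, the sorted data typically lie below a sorted sample from $T$ tasks of mean zero. A monotone estimator must then pull the top tasks down at least as hard as it would if all means were zero. When $b>\kappa(\eta)$, that pull increases their risk. The scattered tasks offer no saving to compensate.

\section{Summary}

The monotonicity that MTA has with fixed similarities is incompatible with dominating the sample averages of Gaussian tasks. For equal known variances we found its asymptotic price. At any fixed gain, the price is a vanishing fraction of what a fixed convex regularizer pays. The asymptotics are slow: $\eta_c$ is still about $0.9$ at $T=500$, and we make no claim that \eqref{eq:est} is the best choice at that size. The sharp price for unequal variances or non-Gaussian noise remains open.

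\appendix

\section*{Appendix A: Proof of Theorem~\ref{thm:nostein}}

We start with two facts that are used again later. Write $g(y)=\delta(y)-y$.

\begin{lemma}\label{lem:basic}
(i) If $\delta$ is monotone and has bounded risk, then $g$ is bounded.

(ii) Let $\delta$ be any estimator with $|g_t|\le C$. Let the means be random, with $\mu_t$ uniform on an interval of length $L$ and independent of the other means. Then
\[
E(\delta_t(Y)-\mu_t)^2\ge v_t+Eg_t(Y)^2-4Cv_t/L .
\]
\end{lemma}

\begin{proof}
(i) The events $Y\ge\mu$ and $Y\le\mu$ each have probability $2^{-T}$. On one of them, $|\delta_t(Y)-\mu_t|\ge|g_t(\mu)|$. So $g_t(\mu)^2\le2^TR(\mu,\delta)$.

(ii) For fixed $\mu$, expanding the square and differentiating the Gaussian density gives
\begin{equation}\label{eq:expand}
E_\mu(\delta_t(Y)-\mu_t)^2=v_t+E_\mu g_t(Y)^2+2v_t\frac{\partial}{\partial\mu_t}E_\mu g_t(Y).
\end{equation}
The average of the derivative over the interval is at least $-2C/L$.
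\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:nostein}]
Fix $t$. The function $g_t$ is bounded and is nondecreasing in $y_{-t}$. Let $h(x)$ be its limit when $y_t=x$ and all other entries tend to $+\infty$.

Set $\mu_t=\theta$ and draw the other means independently and uniformly from $[L,2L]$. By Lemma~\ref{lem:basic}(ii), each other task $r$ has average risk at least $v_r-O(1/L)$. So task $t$ has average risk at most $v_t+O(1/L)$. Letting $L\to\infty$, dominated convergence gives $E(Y_t+h(Y_t)-\theta)^2\le v_t$ for every $\theta$. With $G(\theta)=Eh(Y_t)$, \eqref{eq:expand} yields
\[
G(\theta)^2\le Eh(Y_t)^2\le-2v_tG'(\theta).
\]
Thus $G$ is nonincreasing. If $G(\theta_0)\ne0$, then $G'\le-G(\theta_0)^2/(2v_t)$ on a half-line, which is impossible because $G$ is bounded. Hence $G=0$, and so $h=0$ almost everywhere.

The same argument applies to the limit at $-\infty$. Since $g_t$ lies between the two limits, for almost every $x$ we have $\delta_t(y)=x$ whenever $y_t=x$. Monotonicity in $y_t$ extends this to every $x$.
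\end{proof}

\section*{Appendix B: Proof of Proposition~\ref{prop:convex}}

Assume that the excess is finite, and let $f(y)=y-\delta(y)$. Since $2f(y)$ is a subgradient of $J$ at $\delta(y)$, we have $\langle f(y)-f(y'),\delta(y)-\delta(y')\rangle\ge0$. It follows that $\delta$ is $1$-Lipschitz and that $\langle f(y)-f(y'),y-y'\rangle\ge0$. The Lipschitz property gives $\|f(\mu)\|\le\sqrt{R(\mu,\delta)}+\sqrt T$, so $f$ is bounded.

Fix $y_0$ with $f(y_0)\ne0$, and draw $\mu$ uniformly from $L^2f(y_0)+[0,L]^T$. Then
\[
\|f(Y)\|\ge\Big\langle f(y_0),\frac{Y-y_0}{\|Y-y_0\|}\Big\rangle\longrightarrow\|f(y_0)\|
\]
in probability as $L\to\infty$. Summing Lemma~\ref{lem:basic}(ii) over the tasks gives $\exc(\delta)\ge\|f(y_0)\|^2$. Finally, the triangle inequality gives
\[
\sqrt{T(1-\eta)}\ge\sqrt{R(0,\delta)}\ge\sqrt T-\sup_y\|f(y)\|\ge\sqrt T-\sqrt{\exc(\delta)},
\]
which proves the proposition.\qed

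\section*{Appendix C: The One-Task Problem}

We use five elementary properties.
\begin{enumerate}
\item[(P1)] For $\psi\in\Psi$, integration by parts gives $\Delta_\psi(\theta)=E[(\psi^2-2\psi')(\theta+Z)]\le\sup\psi^2$.
\item[(P2)] For $\psi\in\Psi$ and $\theta\le0$, $\Delta_\psi(\theta)\le0$. Indeed, only positive observations are changed, and they move towards zero without crossing it.
\item[(P3)] On $\Psi$, $\Gamma(\psi)=1-2E[(Z-\psi(Z))^2;Z>0]$. So $\Gamma$ is strictly increasing for the pointwise order, and equals $1$ only at $\psi(x)=x_+$.
\item[(P4)] Let $\chi\ge0$ be nondecreasing and $1$-Lipschitz. Then $\psi(x)=\min\{\chi(x),x_+\}$ is in $\Psi$, and $\Delta_\psi\le\Delta_\chi$ on $[0,\infty)$. Indeed, where the two differ, $x-\chi(x)<x-\psi(x)\le0$.
\item[(P5)] $\Psi$ is convex, and is compact under locally uniform convergence. The map $(\psi,\theta)\mapsto\Delta_\psi(\theta)$ is convex in $\psi$, and is jointly continuous by dominated convergence.
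\end{enumerate}

The next two lemmas treat small gains and fixed gains.

\begin{lemma}\label{lem:small}
Let $\eta\to0$ and $K=8\varphi(0)/\eta$.

(i) Suppose that $\psi\in\Psi$ and $b\ge0$, which may depend on $\eta$, satisfy $\Gamma(\psi)\ge\eta$ and $\max_{[0,b]}\Delta_\psi\le o(\eta^2)$. Then, with $2/\infty=0$,
\[
b+\frac2{\sup\psi}\le(1+o(1))K .
\]

(ii) Fix $u,w>0$ with $u+w<1$. There is $\epsilon>0$ such that, for all small $\eta$, some $\psi\in\Psi$ is safe up to $uK$, is bounded by $2/(wK)$, and satisfies $-2\Delta_\psi(\theta)\ge(1+\epsilon/2)\eta$ for $|\theta|\le\epsilon$.
\end{lemma}

\begin{proof}
(i) Put $a=\sqrt K$. Since $\psi(x)\le\psi(a)+(x-a)_+$,
\[
\eta\le\Gamma(\psi)\le4E[Z\psi(Z)]\le4\varphi(0)\psi(a)+4\bPhi(a).
\]
So $\psi(a)\ge(2-o(1))/K$. Let $G(\theta)=E\psi(\theta+Z)$. For $\theta\ge2a$ we have $G(\theta)\ge\Phi(a)\psi(a)\ge(2-o(1))/K$. By (P1) and Jensen's inequality, $G^2-2G'\le\Delta_\psi$. Therefore $(-2/G)'\ge1-o(1)$ uniformly on $[2a,b]$. Integrating, and using $G\le\sup\psi$, we get
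\[
(1-o(1))(b-2a)_++\frac2{\sup\psi}\le\frac2{G(2a)}\le(1+o(1))K.
\]
This also holds when $b<2a$. As $a=o(K)$, the claim follows.

(ii) Choose $\epsilon\in(0,1/10)$ with $(1+\epsilon)^{-1}-(1+\epsilon)(u+\epsilon)\ge w$. Put $x_0=(u+\epsilon)K$ and
\[
q(x)=\frac{2}{K/(1+\epsilon)-(1+\epsilon)x},
\qquad
\psi(x)=\min\{x_+,\ q(\min\{x,x_0\})\}.
\]
Let $c=q(0)=2(1+\epsilon)/K$ and $B=q(x_0)\le2/(wK)$. Since $2q'=(1+\epsilon)q^2$, we have $\psi\in\Psi$ for small $\eta$. Almost everywhere, $\psi^2-2\psi'$ is zero on $(-\infty,0)$, at most $-\epsilon c^2$ on $(0,x_0)$, and at most $B^2$ on $(x_0,\infty)$. For $0\le\theta\le uK$, (P1) gives
\[
\Delta_\psi(\theta)\le-\epsilon c^2\big(\tfrac12-\bPhi(\epsilon K)\big)+B^2\bPhi(\epsilon K).
\]
This is negative for small $\eta$, because $B/c\le1/w$. Also $\psi'=1$ on $(0,c)$. So for $|\theta|\le\epsilon$ and small $\eta$,
\[
-2\Delta_\psi(\theta)\ge4c\,\varphi(\epsilon+c)-2B^2=(1+\epsilon)e^{-\epsilon^2/2}(1-o(1))\,\eta\ge(1+\epsilon/2)\eta.\qedhere
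\]
\end{proof}

\begin{lemma}\label{lem:fixed}
Fix $\eta\in(0,1]$ and $b>0$.

(i) If $\psi_n\in\Psi$, $\Gamma(\psi_n)\ge\eta-o(1)$ and $\max_{[0,b]}\Delta_{\psi_n}\le o(1)$, then $b\le\kappa(\eta)$.

(ii) If $\eta<1$ and $b<\kappa(\eta)$, then some bounded $\psi\in\Psi$ with $\Gamma(\psi)>\eta$ is safe up to $b$.
\end{lemma}

\begin{proof}
Part (i) follows from (P5) by taking a convergent subsequence.

For (ii), choose $b'>b$ and a $\psi\in\Psi$ with $\Gamma(\psi)\ge\eta$ that is safe up to $b'$. Replace $\psi$ by $\max\{\psi(x),(x-b')_+\}$. This truncates the estimate $x-\psi(x)$ at $b'$, so both properties persist, and $\psi$ is now unbounded. Let
\[
\tilde\psi(x)=\min\{\psi(x+b'-b),\ x_+\}\ge\psi(x).
\]
By (P4), $\Delta_{\tilde\psi}(\theta)\le\Delta_\psi(\theta+b'-b)\le0$ on $[0,b]$. If $\psi(x)\equiv x_+$, then $\Gamma(\tilde\psi)=1>\eta$. Otherwise $\psi(x)<x$ for all large $x$. Since $\psi$ is unbounded, $\tilde\psi(x)>\psi(x)$ at some such $x$, and (P3) again gives $\Gamma(\tilde\psi)>\eta$.

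For $\lambda<1$ close to $1$, we still have $\Gamma(\lambda\tilde\psi)>\eta$, and
\[
\Delta_{\lambda\tilde\psi}(\theta)=\lambda\Delta_{\tilde\psi}(\theta)-\lambda(1-\lambda)E\tilde\psi(\theta+Z)^2<0\quad\text{on }[0,b].
\]
By (P5), both strict inequalities hold for $\min\{\lambda\tilde\psi,B\}$ when $B$ is large.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:kappa}]
By definition $\kappa$ is nonincreasing. Lemma~\ref{lem:small} gives $\kappa(\eta)\sim K$ as $\eta\to0$, so $\kappa$ is finite everywhere. The two parts of Lemma~\ref{lem:fixed} give left and right continuity. At $\eta=1$ the only candidate is $\psi(x)=x_+$, for which
\[
\Delta_\psi(\theta)=E\min\{Z,-\theta\}^2-1=(\theta^2-1)\Phi(\theta)+\theta\varphi(\theta).
\]
This equals $-1/2$ at zero and has derivative $2\theta\Phi(\theta)$. It is therefore negative on $[0,\kappa_*)$ and positive beyond $\kappa_*$.
\end{proof}

\section*{Appendix D: Proofs of Proposition~\ref{prop:upper} and Corollary~\ref{cor:clip}}

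Write $Y_t=\mu_t+Z_t$ and $\delta=\delta^{\psi,j}$.

\begin{proof}[Proof of Proposition~\ref{prop:upper}]
Both $U_t$ and $V_t$ are nondecreasing functions of $y_{-t}$, and $\delta_t$ is nondecreasing in each. Since $V_t\le U_t$, at most one of the two corrections in \eqref{eq:est} is nonzero. As $\psi$ is $1$-Lipschitz, $\delta_t$ is also nondecreasing in $y_t$. So $\delta$ is monotone.

The two corrections have product zero, and $(U_t,V_t)$ is independent of $Z_t$. Conditioning on $Y_{-t}$ therefore gives
\begin{equation}\label{eq:riskid}
R(\mu,\delta)-T=\sum_{t=1}^TE\big[\Delta_\psi(\mu_t-U_t)+\Delta_\psi(V_t-\mu_t)\big].
\end{equation}
By (P1), (P2) and safety, $E\Delta_\psi(\mu_t-U_t)\le B^2\Pr(U_t<\mu_t-b)$.

Order the tasks so that $\mu_1\ge\cdots\ge\mu_T$, and call $i$ a success if $Z_i\ge\ell-b$. If there are $j$ successes before $t$, then $U_t\ge\mu_t-b$. So the number of $t$ with $U_t<\mu_t-b$ is at most the index of the $j$th success in $Z_1,Z_2,\ldots$. This index has mean $j/\bPhi(\ell-b)$. The terms with $V_t$ are symmetric, which proves the bound on the excess.

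The risk at $m\one$ does not depend on $m$. The formula for the gain follows from \eqref{eq:riskid} and symmetry. At $\mu=0$, we have $|U_1|\le|\bar Z_{-1}|$ unless some $Z_i$ exceeds $\ell$. That has probability at most $T\bPhi(\ell)\to0$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:clip}]
Fix $0<b<\kappa_*$. For the function $x_+$, $\Delta$ is strictly negative on $[0,b]$. By (P5), its truncation at $\log T$ is safe up to $b$ for large $T$. The standard Gaussian tail bounds give
\begin{equation}\label{eq:tail}
-\log\bPhi(x)=x^2/2+O(\log\ell)\qquad\text{uniformly for }0\le x\le\ell .
\end{equation}
So Proposition~\ref{prop:upper} bounds the excess by $T\exp\{-b\ell+O(\log\ell)\}$. Let $b\uparrow\kappa_*$.

Now take $\mu=0$. Let $\mathcal A$ be the event that fewer than $j$ of $|Z_1|,\ldots,|Z_T|$ exceed $\ell$ and none exceeds $\frac12\log T$. On $\mathcal A$, we have $|U_t|,|V_t|\le|\bar Z_{-t}|\le\frac12\log T$. The cap is then inactive, so $\delta_t\in[V_t,U_t]$. The contribution of $\mathcal A$ to the risk is thus at most $\sum_tE\bar Z_{-t}^2=T/(T-1)$. Since $2T\bPhi(\ell)\le1$,
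\[
\Pr(\mathcal A^c)\le1/j!+2T\,\bPhi(\tfrac12\log T),
\]
which decays faster than every power of $T$. We always have $|\delta_t|\le\max_{i\le T}|Z_i|$. By the Cauchy-Schwarz inequality, $\mathcal A^c$ contributes $o(1)$.
\end{proof}

\section*{Appendix E: Reduction to the One-Task Problem}

We first symmetrize an arbitrary monotone estimator.

\begin{lemma}\label{lem:sym}
Suppose that some monotone estimator has gain at least $\eta>0$ and excess at most $X<\infty$. Then so does an estimator $\delta_t(y)=y_t-F(y_t;y_{-t})$, where $F$ has these properties.
\begin{enumerate}
\item[(i)] $F(x;z)$ is symmetric and nonincreasing in the entries of $z$, and is nondecreasing and $1$-Lipschitz in $x$.
\item[(ii)] $F(x+c;z+c\one)=F(x;z)=-F(-x;-z)$ for all $c\in\R$.
\item[(iii)] $|F|\le\sqrt{X/2}$.
\item[(iv)] Let $\psi_0(x)=EF(x;Z_2,\ldots,Z_T)$ and $\psi_1=(\psi_0)_+$. Then $\psi_1\in\Psi$ and $\Gamma(\psi_1)\ge\eta$.
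\end{enumerate}
\end{lemma}

\begin{proof}
Write the given estimator as $y+g(y)$. By Lemma~\ref{lem:basic}(i), every $|g_t|$ is bounded by some $C$. Set
\[
g^L(y)=\frac1{2L}\int_{-L}^Lg(y+m\one)\,dm,\qquad\delta^L(y)=y+g^L(y).
\]
Then $\delta^L$ is monotone, and by convexity of the loss it meets both risk constraints. Moreover $\|g^L(y+c\one)-g^L(y)\|_\infty\le C|c|/L$. Any $y'$ lies between $y-c\one$ and $y+c\one$ for $c=\|y-y'\|_\infty$. So $\delta^L$ is $(1+C/L)$-Lipschitz in the maximum norm.

By the Arzel\`a-Ascoli theorem, $\delta^L$ converges locally uniformly along some sequence $L\to\infty$. The limit is monotone and commutes with adding multiples of $\one$. It meets both constraints by dominated convergence. Average its conjugates under the permutations of the tasks and the reflection $y\mapsto-y$. All these properties persist, and we obtain the stated form, with $F$ bounded, symmetric in $z$, and satisfying (ii).

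Monotonicity says that $F$ is nonincreasing in $z$ and that $x-F(x;z)$ is nondecreasing in $x$. For $c\ge0$, also $F(x+c;z)=F(x;z-c\one)\ge F(x;z)$. This proves (i).

Let $S=\sup F=\sup|F|$. Since $F(x;z)=F(0;z-x\one)$, monotonicity shows that $F(x;z)\to S$ as $x-\max_iz_i\to\infty$. Likewise $F(x;z)\to-S$ as $\min_iz_i-x\to\infty$. Draw each $\mu_t$ independently and uniformly from $[2tL,(2t+1)L]$. As $L\to\infty$, the values of $F$ for the last and first tasks tend in probability to $S$ and $-S$. Summing Lemma~\ref{lem:basic}(ii) gives $X\ge2S^2$, which is (iii).

Finally, $\psi_0$ is odd, nondecreasing and $1$-Lipschitz, so $\psi_1\in\Psi$. By Jensen's inequality,
\[
1-\eta\ge R(0,\delta)/T\ge E(Z-\psi_0(Z))^2=1-\Gamma(\psi_1).\qedhere
\]
\end{proof}

The next lemma couples one Gaussian variable to the maximum of $n$ of them.

\begin{lemma}\label{lem:couple}
For $n\ge1$ let $\zeta(x)=\Phi^{-1}(\Phi(x)^n)$. Then $x-\zeta(x)$ is non-negative and nonincreasing.
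\end{lemma}

\begin{proof}
Clearly $\zeta(x)\le x$. Let $\rho=\varphi/\Phi$ and $H(x)=-\log\Phi(x)=\int_x^\infty\rho$. The function $1/\rho(x)=\int_0^\infty e^{xu-u^2/2}du$ is log-convex, so $\rho(x+u)/\rho(x)$ is nonincreasing in $x$ for each $u\ge0$. Integrating over $u$ shows that $H/\rho$ is nonincreasing. Taking logarithmic derivatives in $H(\zeta(x))=nH(x)$ gives
\[
\zeta'(x)=\frac{(H/\rho)(\zeta(x))}{(H/\rho)(x)}\ge1.\qedhere
\]
\end{proof}

The following proposition is the main step of the lower bound. It extracts a nearly safe scalar rule from any monotone estimator with small excess.

\begin{proposition}\label{prop:lower}
Fix $s\in(0,1)$, and let $T$ be large enough in terms of $s$ alone. Let $0\le b\le(1-s)\ell$. Suppose that a monotone estimator has gain at least $\eta>0$ and excess
\[
X\le\exp\{(\ell-b-s)^2/2\}.
\]
Then there is $\psi\in\Psi$ with
\[
\Gamma(\psi)\ge\eta,\qquad\max_{[0,b]}\Delta_\psi\le\ell^{-3},\qquad\sup\psi\le\sqrt{X/2}+\ell^{-3}.
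\]
\end{proposition}

\begin{proof}
Take $F$, $\psi_0$ and $\psi_1$ from Lemma~\ref{lem:sym}. Call a quantity \emph{negligible} if it is at most $Ce^{-c\ell}$, where $C,c>0$ depend only on $s$. Put
\[
a=\ell-b-s/2,\qquad k=\lfloor e^{a^2/2}\rfloor .
\]
Since $s\ell/2\le a\le\ell-s/2$, both $X/k\le2e^{-as/2+s^2/8}$ and $k/T\le e^{-s\ell/2+s^2/8}$ are negligible.

Fix a probability measure $\nu$ on $[0,b]$. Draw $\mu_1,\ldots,\mu_{k+1}$ from $\nu$ and the other means uniformly from $[-2L,-L]$, all independently. Define
\[
\chi(x)=EF(x;Y_2,\ldots,Y_{k+1},-\infty,\ldots,-\infty),
\]
where the infinite arguments denote a monotone limit. The function $\chi$ does not depend on $L$. It is nondecreasing and $1$-Lipschitz, and $|\chi|\le\sqrt{X/2}$.

\medskip\noindent\emph{Step 1: $\chi$ has small average risk and is almost non-negative.}
As $L\to\infty$, the average risk of task $1$ tends to
\[
E\big(Y_1-F(Y_1;Y_2,\ldots,Y_{k+1},-\infty,\ldots,-\infty)-\mu_1\big)^2\ge1+\int\Delta_\chi\,d\nu .
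\]
Here we used Jensen's inequality conditionally on $(\mu_1,Y_1)$. The same holds for tasks $2,\ldots,k+1$.

For $t>k+1$, Lemma~\ref{lem:sym}(i) gives $EF(Y_t;Y_{-t})\le E\chi(Y_t)$, and the right side tends to $\inf\chi$. Let $d=(-\inf\chi)_+$. Then $\liminf_LEF(Y_t;Y_{-t})^2\ge d^2$. Applying Lemma~\ref{lem:basic}(ii) to these tasks and summing, we get
\[
X\ge(k+1)\int\Delta_\chi\,d\nu+(T-k-1)d^2 .
\]
Since $\Delta_\chi\ge-1$ and $0\le X\le k$, it follows that
\begin{equation}\label{eq:step1}
\int\Delta_\chi\,d\nu\le\frac Xk,\qquad\chi\ge-\sqrt{\frac{2k+1}{T-k-1}} .
\end{equation}

\medskip\noindent\emph{Step 2: $\chi$ is almost as large as $\psi_0$.}
Let $n=\lfloor(T-1)/k\rfloor$. Let $M_1,\ldots,M_k$ be the maxima of $k$ disjoint blocks of size $n$ among $Z_2,\ldots,Z_T$. The variables $\zeta(M_i)$ of Lemma~\ref{lem:couple} are independent and standard normal. In the definition of $\chi$ we may therefore take $Y_{i+1}=\mu_{i+1}+\zeta(M_i)$.

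Put $M=\max_iM_i$ and $D=M-\zeta(M)\ge0$. By Lemma~\ref{lem:couple}, $M_i-\zeta(M_i)\ge D$, so $Y_{i+1}\le M_i+(b-D)_+$ for every $i$. Parts (i) and (ii) of Lemma~\ref{lem:sym} now give
\begin{align*}
F(x;Y_2,\ldots,Y_{k+1},-\infty,\ldots,-\infty)
&\ge F\big(x-(b-D)_+;Z_2,\ldots,Z_T\big)\\
&\ge F(x;Z_2,\ldots,Z_T)-(b-D)_+ .
\end{align*}
Taking expectations, with $p=\Pr(D<b)$, we obtain
\begin{equation}\label{eq:step2}
\chi\ge\psi_0-bp .
\end{equation}
The variable $\zeta(M)$ is a maximum of $k$ independent standard normals, and $M$ is a maximum of $nk\ge T/2$ of them. Since $b=(\ell-s/4)-(a+s/4)$,
\[
p\le\Pr(\zeta(M)>a+s/4)+\Pr(M<\ell-s/4)\le e^{-as/4}+\exp\{-\tfrac T2\bPhi(\ell-s/4)\}.
\]
By \eqref{eq:tail}, $T\bPhi(\ell-s/4)=\exp\{s\ell/4+O(\log\ell)\}$. So $p$ is negligible.

\medskip\noindent\emph{Step 3: one rule for all $\nu$.}
The number $\tau=bp+\sqrt{(2k+1)/(T-k-1)}$ is negligible and does not depend on $\nu$. By \eqref{eq:step1} and \eqref{eq:step2}, $\chi+\tau\ge\psi_1\ge0$. Let $\psi_\nu(x)=\min\{\chi(x)+\tau,x_+\}$, so that $\psi_\nu\ge\psi_1$. By (P3) and (P4), $\psi_\nu$ belongs to
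\[
\mathcal K=\{\psi\in\Psi:\ \Gamma(\psi)\ge\eta,\ \psi\le\sqrt{X/2}+\tau\}.
\]
By (P4), the triangle inequality in $L^2$, and \eqref{eq:step1},
\[
\int\Delta_{\psi_\nu}\,d\nu\le\int\Delta_{\chi+\tau}\,d\nu\le\big(\sqrt{1+X/k}+\tau\big)^2-1\le\ell^{-3}
\]
for large $T$. By (P5), $\mathcal K$ is compact and convex. So is the set of probability measures on $[0,b]$, in the weak topology. Sion's theorem, applied to $\int\Delta_\psi\,d\nu$, gives a single $\psi\in\mathcal K$ with $\Delta_\psi\le\ell^{-3}$ on $[0,b]$. Since $\tau\le\ell^{-3}$ for large $T$, this $\psi$ has all three properties.
\end{proof}

\section*{Appendix F: Proof of Theorem~\ref{thm:main}}

\noindent\emph{The bound for every $T$.}
By parts (iii) and (iv) of Lemma~\ref{lem:sym},
\[
\eta\le\Gamma(\psi_1)\le4E[Z\psi_1(Z)]\le4\varphi(0)\sqrt{X/2}.
\]
Hence $X\ge\pi\eta^2/4$.

\medskip\noindent\emph{An upper bound when $\eta\to0$.}
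Put $K=8\varphi(0)/\eta$, so that $\ell/K=\eta/\eta_c$ and $8/K^2=\pi\eta^2/4$. Fix $u,w>0$ with $u+w<1$. Take $\psi$ and $\epsilon$ from Lemma~\ref{lem:small}(ii), and let $j=1$. By Proposition~\ref{prop:upper} and (P1),
\[
\gain(\delta^{\psi,1})\ge(1+\epsilon/2)\,\eta\,\Pr(|U_1|\le\epsilon)-O(\eta^2)\ge\eta
\]
for large $T$. The same proposition then gives
\begin{equation}\label{eq:up}
P_T(\eta)\le\frac{\pi\eta^2}{4w^2\,\bPhi(\ell-uK)} .
\end{equation}

\medskip\noindent\emph{Part (a).}
For $u>\beta$ we have $\ell-uK\to-\infty$. Letting $u\downarrow\beta$ and $w\uparrow1-\beta$ in \eqref{eq:up} proves the upper bound. If $\beta=0$, the lower bound has already been proved.

Let $\beta>0$, so that $\ell^{-3}=o(\eta^2)$. Take a monotone estimator with gain at least $\eta$ and excess $X=(1+o(1))P_T(\eta)$. Since $X\to0$, Proposition~\ref{prop:lower} applies with any fixed $s$ and $b=(1-s)\ell$. Lemma~\ref{lem:small}(i) yields
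\[
(1-s)\ell+\frac2{\sqrt{X/2}+\ell^{-3}}\le(1+o(1))K .
\]
Therefore $X\ge(8-o(1))K^{-2}(1-(1-s)\beta)^{-2}$. Let $s\downarrow0$.

\medskip\noindent\emph{Part (b), and part (c) when $\eta\to0$.}
Here $\ell/K\to\beta\in[1,\infty]$, and again $\ell^{-3}=o(\eta^2)$. For each fixed $u\in(0,1)$, \eqref{eq:up} and \eqref{eq:tail} give
\begin{equation}\label{eq:up2}
\log P_T(\eta)\le(\ell-uK)^2/2+O(\log\ell).
\end{equation}
If $\beta=1$, this and $P_T(\eta)\ge\pi\eta^2/4$ give $P_T(\eta)=T^{o(1)}$.

If $\beta>1$, fix $1<u'<\beta$ and $0<s<1-u'/\beta$, and put $b=u'K$. Then $b\le(1-s)\ell$ for large $T$. By Lemma~\ref{lem:small}(i), the conclusion of Proposition~\ref{prop:lower} fails for all large $T$. So its hypothesis on the excess fails too, and
\begin{equation}\label{eq:low2}
\log P_T(\eta)\ge(\ell-u'K-s)^2/2 .
\end{equation}
For finite $\beta$, divide \eqref{eq:up2} and \eqref{eq:low2} by $\log T=\ell^2/2$ and let $u,u'\to1$. This proves (b). For $\beta=\infty$ we have $K\to\infty$ and $K=o(\ell)$, and the two bounds become
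\[
-(u'+o(1))K\ell\le\log(P_T(\eta)/T)\le-(u-o(1))K\ell .
\]
Since $K\sim\kappa(\eta)$, letting $u,u'\to1$ proves (c) when $\eta\to0$.

\medskip\noindent\emph{Part (c) in general.}
By passing to subsequences, it remains to treat $\eta\to\eta_0\in(0,1]$. Since $\kappa$ is continuous and positive, we must show that $\ell^{-1}\log(P_T(\eta)/T)\to-\kappa(\eta_0)$.

Fix $b>\kappa(\eta_0)$ and $s\in(0,1)$. By Lemma~\ref{lem:fixed}(i), the conclusion of Proposition~\ref{prop:lower} fails for all large $T$. Hence
\[
\log P_T(\eta)\ge(\ell-b-s)^2/2\ge\log T-(b+s)\ell .
\]
Letting $b\downarrow\kappa(\eta_0)$ and $s\downarrow0$ proves the lower bound.

If $\eta_0<1$, fix $0<b<\kappa(\eta_0)$ and take the bounded $\psi$ of Lemma~\ref{lem:fixed}(ii). The function $\Delta_\psi$ is bounded and continuous. By Proposition~\ref{prop:upper}, the gain of $\delta^{\psi,1}$ tends to $\Gamma(\psi)>\eta_0$, and its excess is at most $T\exp\{-b\ell+O(\log\ell)\}$. Let $b\uparrow\kappa(\eta_0)$. If $\eta_0=1$, use the estimator of Corollary~\ref{cor:clip}, whose gain is at least $1-2/T\ge\eta$ for large $T$.\qed

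\end{document}
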